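\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Iref}{\mathbb{I}_{\mathrm{refresh}}}

\title{From Error Tracking to One Telescoping Sum:\\
A Short Proof of Stationarity for Two-Sided Low-Rank Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimizers save memory and bandwidth by keeping momentum in a subspace that is periodically replaced. For two-sided low-rank (TSR) momentum, Dang et al.\ bound the average squared gradient norm by following the distance between the momentum and the true gradient through a five-part argument. We give a one-page proof that never propagates this distance. The smoothness inequality, written once forward and once backward along a step, shows that a potential with a gradient--momentum cross term obeys the descent inequality of ordinary SGD. A refresh only adds a bias, and one telescoping sum finishes the proof. We recover the full theorem, with the same leading coefficient and smaller values of the other four. The proof needs only the quadratic upper bound stated in the theorem, whereas the original argument also uses a Lipschitz gradient.
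\end{abstract}

\section{Introduction}

Gradient synchronization limits the speed of data-parallel training, and low-rank projection is one way to make it cheaper. The TSR method of Dang et al.~\cite{dang} communicates an $r\times r$ core of each matrix gradient and stores its momentum in the same coordinates. Their main theorem bounds the stationarity error of the momentum version of TSR in terms of the initialization, the noise, the projection error, and the mismatch caused by refreshing the bases.

Their proof studies the \emph{tracking error}, the squared distance from the momentum to the gradient. It derives a contraction for this error with three separately tuned Young inequalities, treats refresh steps as a second case, and sums a geometric series. It then proves a descent lemma and balances the step-length terms of the two estimates. This calculation can be compressed, but the route still needs two coupled estimates and a bound on how fast the gradient moves. The other standard route, through an auxiliary iterate, also has to compare gradients at two points (Table~\ref{tab:routes}).

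We follow the \emph{inner product} of the momentum and the gradient instead. The smoothness inequality already contains this inner product, so it can be used as it stands. The contributions are the following.

\begin{itemize}
\item \textbf{One estimate for all steps.} A fixed linear combination of three elementary inequalities gives a descent inequality on every sample path. There is no error recursion, geometric series, tuned Young parameter, or separate refresh case, and no outside result is invoked.
\item \textbf{The theorem under its stated hypothesis.} We use only the one-sided smoothness inequality assumed in~\cite{dang}. Under this hypothesis alone, the tracking recursion can fail (Appendix~\ref{app:example}).
\item \textbf{Full strength.} Every coefficient is matched or improved, and the same proof covers every momentum $\beta\in[0,1)$ and step size $\eta\le(1-\beta)/(4L)$.
\end{itemize}

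\begin{table}[ht]
\caption{Three routes to a stationarity bound. Here $\widetilde m_t$ is the momentum, $z_t$ is an auxiliary iterate, and $\Phi_t$ is defined in \eqref{eq:phi}.}
\label{tab:routes}
\centering\small\smallskip
\begin{tabular}{lll}
\toprule
Route & Quantities followed & Gradient difference to bound\\
\midrule
Tracking error \cite{dang,beik} & $f(w_t)$ and $\|\widetilde m_t-\nabla f(w_t)\|^2$ & $\nabla f(w_t)-\nabla f(w_{t-1})$\\
Auxiliary iterate \cite{liu,defazio} & $f(z_t)$ and correction terms & $\nabla f(z_t)-\nabla f(w_t)$\\
This paper & $\Phi_t$ & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Momentum with projected or biased gradients.}
TSR builds on GaLore~\cite{galore}, whose convergence was studied by He et al.~\cite{he}. The only earlier proof of the TSR bound known to us is the one in~\cite{dang}. For general biased gradients, Beikmohammadi et al.~\cite{beik} package the tracking argument in one Lyapunov function. They assume a Lipschitz gradient and merge noise with bias, so their theorem does not give the vanishing variance term needed here. The auxiliary iterate of Ghadimi et al.~\cite{ghadimi} underlies the analyses of Liu et al.~\cite{liu} and Defazio~\cite{defazio}. Yang et al.~\cite{yang} recently used it for a subspace method that resets its momentum at each stage. Our treatment of bias by completing a square is standard for biased SGD; see Ajalloeian and Stich~\cite{stich}.

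\paragraph{Potentials with a cross term.}
The form of our potential is not new. Combinations of the objective, a gradient--velocity inner product, and the squared velocity appear in the heavy-ball analyses of Polyak and Shcherbakov~\cite{polyak} and Gadat et al.~\cite{gadat}. The closest is that of Gess and Kassing~\cite[Eq.~(13) and Lemma~3.7]{gess}, who use this form and its lower bound in discrete time, assuming a Lipschitz gradient and a Polyak--\L{}ojasiewicz inequality. Alacaoglu et al.~\cite{alacaoglu} telescope inner products through the momentum recursion, and so avoid the auxiliary iterate for AMSGrad with bounded gradients. We use both ideas. What we add is a choice of weights for which one-sided smoothness gives the SGD inequality with no leftover momentum term, and the resulting proof of the TSR bound.

\section{Method}

\subsection{Background: TSR with Momentum}

Let $f$ be a differentiable function of a matrix $w$, bounded below by $f^\star$. Norms and inner products are Frobenius. At step $t$, TSR holds orthonormal bases $U_t,V_t$ and a synchronized core $\bar C_t$. From a possibly random initial state, it runs
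\begin{equation}\label{eq:update}
m_t=\beta m_{t-1}+(1-\beta)\bar C_t\quad(t\ge1),\qquad
\widetilde m_t=U_tm_tV_t^\top,\qquad
w_{t+1}=w_t-\eta\widetilde m_t\quad(t\ge0).
\end{equation}
The bases change only at refresh steps, whose indicator is $\Iref(t)$. Following~\cite{dang}, put
\begin{align*}
P_t&:=U_tU_t^\top\nabla f(w_t)V_tV_t^\top, &
\Delta_t&:=\E\|P_t-\nabla f(w_t)\|^2,\\
R_t&:=\|U_tm_{t-1}V_t^\top-U_{t-1}m_{t-1}V_{t-1}^\top\|^2, &
\Delta f&:=\E[f(w_0)-f^\star].
\end{align*}
The expectation in $\Delta_t$ is as in the appendix of~\cite{dang}. Note that $R_t=\Iref(t)R_t$.

\subsection{Refresh as a Bias and the Cross-Term Potential}
\label{sec:potential}

Abbreviate
\[
a:=1-\beta,\qquad \gamma:=\eta/a,\qquad g_t:=\nabla f(w_t),\qquad u_t:=\widetilde m_t .
\]
For $t\ge1$, define a biased gradient, a noise term, and their sum:
\begin{equation}\label{eq:split}
p_t:=P_t+\frac{\beta}{a}\big(U_tm_{t-1}V_t^\top-u_{t-1}\big),\qquad
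s_t:=U_t\bar C_tV_t^\top-P_t,\qquad h_t:=p_t+s_t.
\end{equation}
Whether or not a refresh occurs, \eqref{eq:update} is then ordinary momentum with input $h_t$:
\begin{equation}\label{eq:momentum}
u_t=\beta u_{t-1}+a h_t,\qquad w_t=w_{t-1}-\eta u_{t-1}.
\end{equation}
Our potential is
\begin{equation}\label{eq:phi}
\Phi_t:=f(w_t)-\gamma\ip{g_t}{u_t}+L\gamma^2\|u_t\|^2 ,
\end{equation}
where $L$ is the smoothness constant below. It is a quadratic upper estimate of $f$ at $w_t-\gamma u_t$, the point the iterates would approach if all later inputs were zero.

\subsection{Convergence Analysis}

The two assumptions are those of~\cite{dang}. The proof is in Appendix~\ref{app:proof}.

\paragraph{Assumption (Smoothness).}
For some $L>0$ and all $x,y$,
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\end{equation}

\paragraph{Assumption (Projected Noise).}
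For $t\ge1$, we have $\E[U_t\bar C_tV_t^\top\mid\mathcal F_{t-1}]=P_t$ and $\E\|s_t\|^2\le\sigma_t^2$, where the history $\mathcal F_{t-1}$ determines $w_t$.\footnote{The main text of~\cite{dang} leaves the conditioning implicit, and its appendix specifies this one. We need only $\E\ip{g_t}{s_t}=0$. Orthonormality of the bases gives $\ip{g_t}{s_t}=\ip{P_t}{s_t}$, so unbiasedness with respect to any other $\sigma$-field would serve as well.}

\begin{theorem}[Stationarity bound]\label{thm:main}
Under these assumptions, the following hold.

\emph{(i)} For all $T\ge1$, $\beta\in[0,1)$ and $0<\eta\le(1-\beta)/(4L)$,
\begin{multline}\label{eq:general}
\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\le
\frac{2\Delta f}{\eta}+\frac{\E\|\widetilde m_0-\nabla f(w_0)\|^2}{1-\beta}\\
+\sum_{t=1}^{T-1}\left(\frac{4L\eta}{1-\beta}\,\sigma_t^2+2\Delta_t
+\frac{2\,\Iref(t)\,\E R_t}{(1-\beta)^2}\right).
\end{multline}

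\emph{(ii) (Theorem~1 of~\cite{dang}.)} For $\eta=1/(LT^{2/3})$ and $\beta=\sqrt{1-\sqrt{40}/T^{1/3}}$,
\begin{multline}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(w_t)\|^2\le
\frac{2L\Delta f}{T^{1/3}}+\frac{4}{\sqrt{10}\,T^{2/3}}\E\|\widetilde m_0-\nabla f(w_0)\|^2
+\frac{16}{T}\cdot\frac{\sqrt{40}/T^{1/3}}{(1+\beta)^2}\sum_{t=1}^{T-1}\sigma_t^2\\
+\frac{16}{T(1+\beta)^2}\sum_{t=1}^{T-1}\Delta_t
+\left(\frac{4}{\sqrt{10}\,T^{2/3}}+\frac{8}{5\,T^{1/3}}\right)\sum_{t=1}^{T-1}\Iref(t)\,\E R_t .
\end{multline}
\end{theorem}

\begin{remark}[Reading the Two Bounds]\leavevmode
\begin{itemize}
\item \textbf{Range of $T$:} Part (ii) is stated in~\cite{dang} for $T\ge1$, but its $\beta$ is real exactly when $T\ge40^{3/2}$, that is, $T\ge253$. We prove it for all such $T$.
\item \textbf{Constants:} With the parameters of (ii), part (i) divides the initial-momentum, noise, projection and refresh coefficients by at least $4$, $20$, $2$ and $8$, respectively.
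\item \textbf{Fixed momentum:} For fixed $\beta$ and $\eta=(1-\beta)/(4L\sqrt T)$, the initialization and noise terms of (i), divided by $T$, are $O(T^{-1/2})$ when the $\sigma_t$ are bounded. This is the usual rate for momentum SGD~\cite{liu}. The averaged projection and refresh errors remain as a floor.
\end{itemize}
\end{remark}

\section{Conclusion}

TSR momentum is ordinary momentum with a biased input, and the potential \eqref{eq:phi} reduces its analysis to that of biased SGD. This proves the stationarity theorem of Dang et al.\ by one telescoping sum, under the smoothness hypothesis as they state it. Like their theorem, the result concerns the momentum update and does not cover the adaptive TSR-Adam update.

\newpage
\appendix

\paragraph{Road Map.}
Appendix~\ref{app:proof} is the whole proof of Theorem~\ref{thm:main}, in the notation of Section~\ref{sec:potential}. Appendix~\ref{app:example}, which the proof does not use, shows that the tracking recursion needs more than \eqref{eq:smooth}.

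\section{Detailed Convergence Analysis}
\label{app:proof}

\subsection{Part 1: A pathwise descent inequality}

\paragraph{Step 1: Three elementary inequalities.}
Fix $t\ge1$ and recall \eqref{eq:momentum}. Smoothness from $w_{t-1}$ to $w_t$, smoothness from $w_t$ back to $w_{t-1}$, and convexity of $\|\cdot\|^2$ give
\begin{align*}
f(w_t)-f(w_{t-1})&\le-\eta\ip{g_{t-1}}{u_{t-1}}+\tfrac12L\eta^2\|u_{t-1}\|^2,\\
f(w_{t-1})-f(w_t)&\le\eta\ip{g_t}{u_{t-1}}+\tfrac12L\eta^2\|u_{t-1}\|^2,\\
\|u_t\|^2-\|u_{t-1}\|^2&\le a\|h_t\|^2-a\|u_{t-1}\|^2 .
\end{align*}

\paragraph{Step 2: Add them.}
Use the weights $1/a$, $\beta/a$ and $L\gamma^2$. On the right, $\|u_{t-1}\|^2$ has coefficient $L\eta\gamma\big(\frac{1+\beta}{2}-1\big)\le0$, so
\[
f(w_t)-f(w_{t-1})+L\gamma^2\big(\|u_t\|^2-\|u_{t-1}\|^2\big)
\le\gamma\ip{g_t}{\beta u_{t-1}}-\gamma\ip{g_{t-1}}{u_{t-1}}+L\eta\gamma\|h_t\|^2 .
\]
Since $\beta u_{t-1}=u_t-ah_t$, this says
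\begin{equation}\label{eq:descent}
\boxed{\ \Phi_t\le\Phi_{t-1}-\eta\ip{g_t}{h_t}+L\eta\gamma\|h_t\|^2 .\ }
\end{equation}

\subsection{Part 2: Telescoping and the stationarity bound}

\paragraph{Step 1: Complete the square.}
The step-size condition in (i) is $L\gamma\le\frac14$. Thus $L\gamma\|h_t\|^2\le\frac12\|p_t\|^2+2L\gamma\|s_t\|^2$, and \eqref{eq:descent} gives
\[
\tfrac2\eta(\Phi_t-\Phi_{t-1})\le\|p_t-g_t\|^2-\|g_t\|^2+4L\gamma\|s_t\|^2-2\ip{g_t}{s_t}.
\]

\paragraph{Step 2: Sum.}
At the two endpoints, $L\gamma\le\frac12$ and \eqref{eq:smooth} give, respectively,
\[
\Phi_0\le f(w_0)+\tfrac\gamma2\big(\|u_0-g_0\|^2-\|g_0\|^2\big),\qquad
\Phi_{T-1}\ge f(w_{T-1}-\gamma u_{T-1})\ge f^\star .
\]
Summing Step~1 over $1\le t\le T-1$ and using $\gamma/\eta=1/a\ge1$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=0}^{T-1}\|g_t\|^2\le\frac{2(f(w_0)-f^\star)}{\eta}+\frac{\|u_0-g_0\|^2}{a}
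+\sum_{t=1}^{T-1}\Big(\|p_t-g_t\|^2+4L\gamma\|s_t\|^2-2\ip{g_t}{s_t}\Big).
\end{equation}

\paragraph{Step 3: Take expectations.}
We may assume that the right side of \eqref{eq:general} is finite. By \eqref{eq:split},
\[
\E\|p_t-g_t\|^2\le2\Delta_t+2a^{-2}\,\Iref(t)\,\E R_t .
\]
Each $g_t$ in \eqref{eq:sum} is square integrable, as one sees by inserting $-2\ip{g_t}{s_t}\le\frac12\|g_t\|^2+2\|s_t\|^2$ there. Conditioning on $\mathcal F_{t-1}$ therefore gives $\E\ip{g_t}{s_t}=0$, and taking expectations in \eqref{eq:sum} proves (i).

\paragraph{Step 4: Insert the prescribed parameters.}
In (ii), let $x:=\sqrt{40}/T^{1/3}=a(1+\beta)\le2a$. Then $L\eta=x^2/40\le a^2/10\le a/4$, so (i) applies. Each of its coefficients is at most the corresponding one in $T$ times \eqref{eq:source}:
\[
\begin{array}{lll}
\toprule
\text{Term} & \text{In \eqref{eq:general}} & \text{In $T\times{}$\eqref{eq:source}}\\
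\midrule
\Delta f & 2/\eta & 2LT^{2/3}=2/\eta\\
\E\|u_0-g_0\|^2 & 1/a & 8/x\ge4/a\\
\sigma_t^2 & 4L\eta/a\le 2a/5\quad & 16x/(1+\beta)^2\ge8a\\
\Delta_t & 2 & 16/(1+\beta)^2\ge4\\
\Iref(t)\,\E R_t\quad & 2/a^2 & 8/x+64/x^2\ge16/a^2\\
\bottomrule
\end{array}
\]
This proves (ii). \qed

\section{More about the Smoothness Assumption}
\label{app:example}

Part~2 of the proof in~\cite{dang} uses $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$. This is the customary meaning of $L$-smoothness, but for nonconvex $f$ it is stronger than the stated assumption \eqref{eq:smooth}. On $\mathbb R$, take
\[
f(w)=\tfrac12w^2-\tfrac23|w|^{3/2}\ge-\tfrac16 .
\]
Since $f(w)-\frac12w^2$ is concave and differentiable, \eqref{eq:smooth} holds with $L=1$. For $w>0$ we have $f'(w)=w-\sqrt w$, which is not Lipschitz near $0$.

Fix $\eta>0$ and $\beta\in(0,1)$. Run \eqref{eq:update} with $U_t=V_t=1$, exact gradients, $w_0=\varepsilon>0$ and $m_0=f'(\varepsilon)$. The initial tracking error and all of $\sigma_t,\Delta_t,R_t$ vanish, so the recursion that ends Part~2 of~\cite{dang} would give
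\[
|m_1-f'(w_1)|^2\le\frac{5-\beta^2}{1-\beta^2}\,|w_1-w_0|^2 .
\]
Here $w_1-w_0=\eta(\sqrt\varepsilon-\varepsilon)$. As $\varepsilon\downarrow0$, the right side is $O(\varepsilon)$, while the left side is $\beta^2|f'(w_0)-f'(w_1)|^2\sim\beta^2\eta\sqrt\varepsilon$. The tracking recursion therefore fails for this objective, although Theorem~\ref{thm:main} applies to it.

\end{document}
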